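# The limits of estimating functional derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Müller and Yao (2009) estimated the derivative of a regression functional along an eigenfunction from pairs of curves, and left open the rates for a varying index. We find the minimax exponent, for fixed and growing indices, when the predictor is Gaussian with known eigenfunctions and eigenvalues satisfying $\log\theta_k\sim-Bk^\beta$, and the functional has Hölder smoothness $\alpha\ge1$. Risk is either conditional on the predictors, or unconditional with an arbitrarily small fixed fraction of predictors drawn from an unknown law. The exponent is determined by a nonlinear differential equation, which describes a recursion of pair comparisons. For geometric eigenvalues and $\alpha=2$, uniform consistency ends when the index passes $\sqrt3\,e^{\pi/(6\sqrt3)}$ times the effective dimension. For Lipschitz functionals and a fixed partial derivative of smoothness at most one, the original estimator attains the optimal conditional exponent.

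## 1. Introduction

Consider independent observations $(X_1,Y_1),\dots,(X_n,Y_n)$ from the model

$$Y=g(X)+\varepsilon,\tag{1}$$

where $X$ lies in $H=L_2[0,1]$ and $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma^2<\infty$. Let $(\theta_k,\psi_k)$ be the eigenvalues and eigenfunctions of the predictor process. Write $\partial_k$ for differentiation along $\psi_k$, and put $\gamma_{xk}=\partial_kg(x)$.

Hall, Müller and Yao (2009), henceforth HMY, showed that small ball probabilities determine the optimal rate for $g(x)$. For $\gamma_{xj}$ they proposed difference quotients over pairs of curves that are nearly aligned with $\psi_j$, and gave a consistency theorem. They asked for rates as $j$ varies, in order to decide how many components an estimator of the derivative operator should retain.

Ferraty and Nagy (2019) obtained upper bounds for a local linear derivative estimator. Mas (2012) gave lower bounds for $g(x)$, and Jirak, Kneip, Meister and Pahl (2025) studied local polynomial estimation of $g(x)$. These papers do not give minimax rates for $\gamma_{xj}$.

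The closest sharp results concern finite-dimensional problems. Gao and Han (2020) bounded the error of matching estimators from below by interpolation. Dobriban, Mukherjee, Robins and Wang (2026) estimated an error variance by correcting close pairs with a local polynomial fit. Aronow and Lopatto (2026) and Hou and Li (2026) obtained minimax exponents under rough designs for variances and treatment effects, respectively. The idea of correcting close pairs is due to this literature.

A new difficulty appears for curves. The two members of a close pair differ mainly along eigenfunctions of very small variance. A local polynomial fit estimates the slopes in those directions poorly, so it cannot supply the whole correction. Those slopes can themselves be estimated from pairs, which need corrections of their own. Our upper bound follows this recursion, whose continuum limit is a differential equation. Our lower bound shows that, in the setting below, no use of triples, larger groups or nonlinear methods improves the resulting exponent.

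Section 2 gives the setting and the estimator, and Section 3 the main results. Section 4 treats the derivative operator and an explicit example. Proofs are in Section 5.

## 2. Proposed estimation procedure

Write $z_k=\langle z,\psi_k\rangle$ for $z\in H$. We adopt the eigenvalue regime of HMY's Assumption 4.

**Assumption 1.** $P_0$ is the centered Gaussian law with known orthonormal eigenbasis $(\psi_k)$ and eigenvalues $1\ge\theta_1\ge\theta_2\ge\cdots$, where $\log\theta_k\sim-Bk^\beta$ and $B,\beta>0$. The fixed point $x$ satisfies $|x_k|=O\{\theta_k^{1/2}\log(k+1)\}$.

The last condition holds for $x=0$ and for $P_0$-almost every $x$. Put $p=1+1/\beta$, and define $\rho=\rho_n\in(0,1)$ and $J_n$ by

$$p^{-1}(2/B)^{1/\beta}|\log\rho|^p=\log n,\qquad J_n=(2pB^{-1}\log n)^{1/(\beta+1)}.$$

Thus $\rho$ is the radius at which HMY's small ball formula equals $1/n$. The effective dimension $J_n$ is asymptotically the number of $k$ with $\theta_k^{1/2}\ge\rho$.

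For $0\le q<1$, let $\mathcal P_q$ consist of the laws $P\ge(1-q)P_0$. Under such a law, a fraction $q$ of the predictors may have an arbitrary distribution. All responses still follow (1), and $\psi_k$ always refers to $P_0$.

For $t>0$ and $\ell=\lceil t\rceil-1$, let $\|f\|_t$ be the largest of the supremum norms of the Fréchet derivatives of $f$ of orders $0,\dots,\ell$, and the $(t-\ell)$-Hölder constant of the last of them. Define

$$\mathcal G_j(C)=\{g:\ \|g\|_\alpha\le C,\ \partial_jg\text{ exists everywhere},\ \|\partial_jg\|_\tau\le C\}.$$

**Assumption 2.** We have $\alpha\ge1$, $\tau>0$ and $\tau\ge\alpha-1$. The index $j=j(n)$ satisfies $(j/J_n)^\beta\to y\in[0,\infty)$.

A fixed index has $y=0$. When $\tau=\alpha-1$, the class $\mathcal G_j(C)$ is the ordinary Hölder ball.

We use the linear estimator of optimal recovery theory (see Donoho, 1994). It is $\hat\gamma_{xj}=\sum_iw_iY_i$, where $w$ is the unique minimizer of

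$$\sup_{g\in\mathcal G_j(1)}\Big|\gamma_{xj}-\sum_iw_ig(X_i)\Big|^2+\sum_iw_i^2.\tag{2}$$

It uses $\alpha$, $\tau$ and $\psi_j$, but not the eigenvalues, $q$, $C$ or $\sigma$. The recursion over pairs enters when we bound the minimum of (2).

## 3. Theoretical properties

### 3.1. The minimax exponent

Let $\Phi$ be the solution on $[0,1]$ of

$$\Phi'(a)=-\left\{\frac{a}{\Phi(a)-(\alpha-1)a}\right\}^{1/\beta},\qquad\Phi(1)=\alpha.\tag{3}$$

The substitution $v=\Phi(a)/a$ gives the solution parametrically, for $v\ge\alpha$:

$$a=\Gamma(v),\qquad\Phi(a)=v\Gamma(v),\qquad\Gamma(v)=\exp\left\{-\int_\alpha^v\frac{dt}{t+(t-\alpha+1)^{-1/\beta}}\right\}.$$

In particular, $-1\le\Phi'<0$ on $(0,1]$, and

$$\Phi(0)=\alpha\exp\left[\int_\alpha^\infty\frac{dt}{t\{1+t(t-\alpha+1)^{1/\beta}\}}\right]\in(\alpha,\infty).$$

Let $a_*$ be the largest $a\in[0,1]$ such that

$$\tau a+\max(a,y)\le\Phi(a),\tag{4}$$

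with $a_*=0$ if there is none. Put $\kappa=\tau a_*$ and $\mathcal X=\{X_1,\dots,X_n\}$. The first theorem uses the conditional criterion of HMY's Theorem 1.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\eta>0$ and $q\in[0,1)$,*

$$\sup_{g\in\mathcal G_j(C)}E\{(\hat\gamma_{xj}-\gamma_{xj})^2\mid\mathcal X\}\le\rho^{2(\kappa-\eta)}$$

*with probability tending to one, uniformly over $P\in\mathcal P_q$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\eta>0$. Put $e_n=\rho^{\kappa+\eta}$; if $y>\Phi(0)$, take instead $e_n$ equal to a sufficiently small positive constant.*

*(a) If $P=P_0$, then with probability tending to one some $g\in\mathcal G_j(C)$ vanishes on $\mathcal X$ and has $\gamma_{xj}\ge2e_n$. On that event every estimator has worst-case conditional mean squared error at least $e_n^2$.*

*(b) For every $q\in(0,1)$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{P\in\mathcal P_q,\ g\in\mathcal G_j(C)}\Pr(|\tilde\gamma-\gamma_{xj}|\ge e_n)\ge\tfrac12.$$

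*Both parts hold for every error distribution, including $\varepsilon=0$.*

The minimax rate is therefore $\rho^{\kappa+o(1)}$ in both senses. Two cases deserve comment.

*Growing index, $\tau=\alpha-1$.* The exponent equals $\alpha-1$ for $y\le1$, and decreases to zero at $y=\Phi(0)$. For $1<y<\Phi(0)$ it strictly exceeds the bound $(\alpha-y)_+$ given by differentiating a local polynomial fit; see (10).

*Fixed index.* Here $\kappa=\tau\Gamma(\tau+1)$, which tends to $\Phi(0)>\alpha$ as $\tau\to\infty$. The minimax rate for $g(x)$ over the same class is $\rho^{\alpha+o(1)}$. A sufficiently smooth partial derivative can thus be estimated faster than the functional itself.

The restriction $q>0$ in (b) is necessary. If the law is known to be exactly $P_0$ and risk is averaged over $\mathcal X$, the rate $\rho^{\tau-\eta}$ is attainable for every $y$. This and the rate for $g(x)$ are verified in Section 5.5.

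### 3.2. Optimality of the original estimator

Let $\hat\psi_j$ be the empirical eigenfunction, with its sign matched to $\psi_j$. Put $\hat\xi_{ii'}=\langle X_i-X_{i'},\hat\psi_j\rangle$ and $Q_{ii'}=1-\hat\xi_{ii'}^2/\|X_i-X_{i'}\|^2$. The estimator of HMY is

$$\hat\gamma^{\rm HMY}_{xj}=\frac{\sum(Y_i-Y_{i'})K_{ii'}}{\sum\hat\xi_{ii'}K_{ii'}},\qquad K_{ii'}=K\Big(\frac{\|X_i-x\|}{h_1}\Big)K\Big(\frac{\|X_{i'}-x\|}{h_1}\Big)K\Big(\frac{Q_{ii'}}{h_2}\Big),$$

where the sums are over pairs with $\hat\xi_{ii'}>0$. We take $K$ bounded and nonincreasing on $[0,\infty)$, with support $[0,1]$.

When $\alpha=1$, equation (3) gives $\Phi(a)=(2-a^p)^{1/p}$. For a fixed index, then, $a_*=[2/\{1+(\tau+1)^p\}]^{1/p}$.

**Theorem 3.** *Suppose Assumption 1 holds, $P=P_0$, $\alpha=1$, $0<\tau\le1$, and $j$ is fixed with $\theta_j$ simple. Let $a<a_*$ be sufficiently close to $a_*$, and take $h_1=\rho^a$ and $h_2=\rho^{2\tau a}$. Then*

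$$\sup_{g\in\mathcal G_j(C)}E\{(\hat\gamma^{\rm HMY}_{xj}-\gamma_{xj})^2\mid\mathcal X\}=O_p(\rho^{2\tau a}).$$

By Theorem 2(a), the exponent achieved in this way cannot be improved.

## 4. Application to the derivative operator

We can now answer a minimax version of HMY's truncation question. Let $\alpha>1$ and $\nu>0$, identify the derivative $g_x$ with $\sum_k\gamma_{xk}\psi_k$, and consider the class

$$\|g\|_\alpha\le C,\qquad\sum_k\theta_k^{-\nu}\gamma_{xk}^2\le C^2.\tag{5}$$

Put

$$\kappa_\nu=(\alpha-1)\,\Gamma\big(\max\{\alpha,(\alpha-1)(1+1/\nu)\}\big),\qquad r(n)=\lfloor(\kappa_\nu/\nu)^{1/\beta}J_n\rfloor.$$

Let $\hat g_x=\sum_{k\le r(n)}\hat\gamma_{xk}\psi_k$, with the components computed for $\tau=\alpha-1$.

**Corollary 1.** *Under Assumption 1, the bound of Theorem 1 holds for $\|\hat g_x-g_x\|$ over the class (5), with $\kappa_\nu$ in place of $\kappa$. The minimax lower bounds of Theorem 2 hold for the same loss and class, with $e_n=\rho^{\kappa_\nu+\eta}$.*

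As an example, take $\theta_k=e^{-Bk}$, $\alpha=2$ and $\tau=1$. Then $J_n=2(\log n/B)^{1/2}$ and

$$\Phi(0)=2\exp\left\{\int_2^\infty\frac{dt}{t(t^2-t+1)}\right\}=\sqrt3\,e^{\pi/(6\sqrt3)}\approx2.343.$$

In either sense of risk, $\gamma_{xj}$ is uniformly consistently estimable if $\lim j/J_n$ is below this constant, and is not if the limit is above it. The local polynomial bound reaches only $2$. A formal transcription of the finite-dimensional two-scale calculation would suggest $1+\sqrt2\approx2.414$, which Theorem 2 excludes.

## 5. Additional results and proofs

Below, $c$ and $C'$ denote positive constants that may change between occurrences. A quantity is *negligible* if it is $O(\rho^b)$ for every $b$. Note that $\rho=n^{-o(1)}$ and $\log n=\rho^{-o(1)}$.

### 5.1. Probabilities of boxes

Define $y_k$ by $\theta_k^{1/2}=\rho^{y_k}$, so that $y_j\to y$. Let $d=\lceil(\log n)^{2/(\beta+2)}\rceil$, and let $\Pi$ project onto $H_d={\rm span}(\psi_1,\dots,\psi_d)$. Then $y_d\to\infty$, and $\|x-\Pi x\|$ is negligible. With probability tending to one, so is $\max_i\|X_i-\Pi X_i\|$ for a Gaussian sample.

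Let $\mu$ be the measure with $\mu[0,t]=pt^{p-1}$. Since $\#\{k:y_k\le t\}\sim(2t|\log\rho|/B)^{1/\beta}$,

$$\prod_{k\le d}\rho^{f(y_k)}=n^{-\int f\,d\mu+o(1)}\tag{6}$$

for bounded, piecewise continuous, compactly supported $f$. This relation is unchanged if one factor is deleted, or if each is multiplied by a fixed power of $\log n$. For $f(t)=(a-t)_+$ the integral is $a^p$.

Put $\mathcal K(R)=\{z\in H_d:|z_k|\le R\theta_k^{1/2}\text{ for }k\le d\}$. The density of the standardized first $d$ scores is at most one everywhere. It is at least $n^{-o(1)}$ on $\mathcal K(R)$ when $R=O(\log d)$. Thus (6) estimates probabilities of boxes.

The function $u(a)=\Phi(a)-(\alpha-1)a$ decreases from $\Phi(0)$ to $1$. Define a continuous increasing function $F$ by

$$F(t)=t+\alpha-1\quad(t\le1),\qquad F\{u(a)\}=\Phi(a),\qquad F(t)=t\quad\{t\ge\Phi(0)\}.$$

Equation (3) enters both bounds through the identity

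$$\int\{\Phi(a)-F(t)\}_+\,\mu(dt)=2-a^p.\tag{7}$$

Indeed, both sides equal one at $a=1$, and the derivative of the left side is $\Phi'(a)\,p\,u(a)^{p-1}=-pa^{p-1}$.

### 5.2. Proof of Theorem 1

Under any $P\in\mathcal P_q$, the sample can be realized so that it contains an independent $P_0$-sample of size at least $(1-q)n/2$, with probability tending to one. All events below concern that subsample. Constant factors in $n$ are immaterial, so we write as though $P=P_0$.

Fix $b=\lceil\alpha+\tau\rceil+1$. For $0<a<1$ put $W_k=\min(\rho^a,\theta_k^{1/2})$. An *$a$-box* is a coordinate box in $H_d$ with sides $W_k(\log n)^{-b}$, centered in some $\mathcal K(R)$ with $R=O(\log d)$.

**Lemma 1.** *Let $e(t)\ge a$ be piecewise continuous, bounded on bounded sets, and equal to $t$ for large $t$. Suppose that $I=\int\{e(t)-t\}_+\mu(dt)<2-a^p$, and put $c_0=\min(1-a^p,2-a^p-I)$. For a given $a$-box and $k\le d$, with probability at least $1-\exp(-n^{c_0/2})$ for large $n$, the box contains $n^{c_0-o(1)}$ disjoint pairs $(\Pi X_i,\Pi X_{i'})$ whose differences $D$ satisfy*

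$$D_k\ge\tfrac13W_k(\log n)^{-b},\qquad|D_m|\le\rho^{e(y_m)}(\log n)^{-b-1}\quad(m\ne k).$$

*Proof.* Cut the box into congruent columns parallel to $\psi_k$, with transverse sides within a factor two below $\min\{W_m,\rho^{e(y_m)}\}(\log n)^{-b-1}$. By (6) there are $N_0=n^{I-a^p+o(1)}$ columns. Volume times the density lower bound gives each outer third of a column probability at least $P_*=n^{-I+o(1)}$. If $nP_*>1$, divide each column further into $\lceil nP_*\rceil$ equal columns.

Use a Poisson number of observations with mean $n/2$; this number is at most $n$ except with probability $e^{-cn}$. The columns are then independent. The expected number with both outer thirds occupied is at least $c\min(nN_0P_*,n^2N_0P_*^2)=n^{c_0-o(1)}$. Chernoff's inequality completes the proof. ∎

**Lemma 2.** *Let $t\in\{\alpha,\alpha-1,\tau\}$ be positive, $\ell=\lceil t\rceil-1$ and $\|f\|_t\le1$. Consider the $a$-boxes centered at $z+\sum m_kW_k\psi_k$, for nonnegative integers $m_k$ with $\sum m_k\le\ell$. If each contains a point where $|f|\le\Xi$, then $|f(z)|\le C'(\Xi+\rho^{at})$. If $t>1$, the same bound holds for $W_k|\partial_kf(z)|$.*

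*Proof.* Let $T(v)$ be the Taylor polynomial of $f$ at $z$, evaluated at $z+\sum v_kW_k\psi_k$. Let $T_*$ be the maximum of $|T|$ over the nodes $m$. Newton's formula expresses $T$ as a combination of at most $(d+1)^\ell$ products $\prod_k\binom{v_k}{m_k}$, with coefficients at most $2^\ell T_*$.

Moving from a node to a point of its box therefore changes $T$ by $O\{(d+1)^\ell(\log n)^{-b}T_*\}=o(T_*)$. The Taylor remainder at that point is $O(\rho^{at})$. Hence $T_*\le C'(\Xi+\rho^{at})$. The nodes on the $k$th axis determine $T(0)$ and $\partial T(0)/\partial v_k$ with bounded coefficients. ∎

We bound the derivatives of an arbitrary $g$ satisfying

$$\|g\|_\alpha\le1,\qquad\sum_ig(X_i)^2\le1.\tag{8}$$

Among any $n^c$ disjoint pairs there is one on which $g$ is negligible. The same is then true at the projected curves.

We use Lemmas 1 and 2 at finitely many scales, for all $z\in\mathcal K(R)$. To do so, apply them on a $1/n$-net, whose log-cardinality is $O(d\log n)$, and extend the conclusions by Hölder continuity. The required event has probability tending to one and does not depend on $g$. Each use reduces $R$ by at most $b$. We start with $R=O(\log d)$ large enough that the last set contains $\Pi x$.

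Fix $s\in(0,1/2)$, and choose $\delta\in(0,s)$ so that

$$\alpha\delta\,\mu[0,\Phi(0)]<s\,\mu[0,1/2].\tag{9}$$

*Initial step.* Suppose $\alpha>1$. Apply Lemma 1 with $a=1-\delta$ and $e(t)=\max(a,t)$, and then Lemma 2 to $g$. This gives

$$|\partial_kg(z)|\le\rho^{\alpha-\max(1,y_k)-\alpha\delta-o(1)}\qquad(k\le d).\tag{10}$$

Since $\Phi(1-s)\le\alpha+s$, the following statement holds for $a=1-s$:

$$|\partial_kg(z)|\le\rho^{\min\{F(y_k),\Phi(a)\}-y_k-s-\alpha\delta-o(1)}\qquad(k\le d).\tag{11}$$

*Recursive step.* Assume (11) for some $a\in(0,1-s]$, and take

$$e(t)=\begin{cases}\Phi(a)-\alpha+1-s+\alpha\delta,&t\le1,\\ t+\{\Phi(a)-F(t)\}_++\alpha\delta,&1<t\le\Phi(0),\\ t,&t>\Phi(0).\end{cases}$$

Then $e\ge1-s\ge a$. Also $\Phi(a)-F(t)\ge1/2$ for $t\le1/2$. Hence, by (7) and (9),

$$I\le2-a^p-s\mu[0,1/2]+\alpha\delta\mu[0,\Phi(0)]<2-a^p.$$

Lemma 1 therefore supplies, in each box and for each $k$, a pair on which $g$ is negligible.

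Use (10), (11) and $|\partial_mg|\le1$ in the three respective ranges of $y_m$. Throughout the box they give

$$|D_m|\,|\partial_mg|\le\rho^{\Phi(a)-s-o(1)}\qquad(m\ne k).$$

Removing the transverse part of $D$ thus changes $g$ by at most $\rho^{\Phi(a)-s-o(1)}$. If $\alpha=1$, this conclusion follows directly from the Lipschitz condition, because then $e\ge\Phi(a)-s$; no recursion is needed.

Suppose $\|\partial_kg\|_t\le1$. By the mean value theorem along $\psi_k$, each box contains a point where $|\partial_kg|\le\rho^{\Phi(a)-s-\max(a,y_k)-o(1)}$. Lemma 2, applied to $\partial_kg$, yields

$$|\partial_kg(z)|\le\rho^{\min\{ta,\ \Phi(a)-s-\max(a,y_k)\}-o(1)}.\tag{12}$$

For $\alpha>1$, take $t=\alpha-1$ and a positive $a'\in[a-\delta,a]$. If $y_k\ge u(a)$, the minimum in (12) equals $\Phi(a)-s-y_k$, which is at least $\Phi(a')-\delta-s-y_k$. If $y_k<u(a)$, then $F(y_k)\le\Phi(a)$, so (11) is the same for $a$ and $a'$. Thus (11) holds for $a'$. Finitely many steps reach any $a\in(0,1-s]$.

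*Conclusion.* The theorem is trivial if $\kappa=0$. Otherwise take $a<a_*$ close to $a_*$ and $s$ small. Apply (12) with $k=j$, $t=\tau$ and $z=\Pi x$. By (4) and homogeneity, with $R_n=\rho^{\kappa-\eta/2}$,

$$|\gamma_{xj}|\le R_n\max\Big[\|g\|_\alpha,\ \|\partial_jg\|_\tau,\ \Big\{\sum_ig(X_i)^2\Big\}^{1/2}\Big].$$

Let $V$ be the space of $g$ normed by $\max(\|g\|_\alpha,\|\partial_jg\|_\tau)$. Embed $V$ in $V\times\mathbb R^n$ by $g\mapsto(g,g(X_1),\dots,g(X_n))$, with the maximum of the two norms. The Hahn–Banach theorem gives

$$\gamma_{xj}=\Lambda(g)+\sum_iw_ig(X_i),\qquad\|\Lambda\|+\|w\|_2\le R_n.$$

So the minimum of (2) is at most $R_n^2$, and the conditional mean squared error is at most $\max(C^2,\sigma^2)R_n^2$. ∎

### 5.3. Proof of Theorem 2

Let $Z(z)=(z_k)_{k\le d,k\ne j}$, $Z_i=Z(X_i)$ and $\bar z=Z(x)$. Fix a smooth function $\phi$ that equals one near zero and is supported in $[-1,1]$. For $a\ge0$ and $r=\rho^a$, put

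$$\chi(z)=\phi\{\|Z(z)-\bar z\|^2/r^2\},\qquad\Delta(z)=c_1r^{\tau+1}\sin\{(z_j-x_j)/r\}.$$

If a function has $m$th derivative bounded by $Ar^{t-m}$ for all $m\le\lceil t\rceil$, where $r\le1$, then its $t$-norm is at most $2A$. Hence $\chi\Delta\in\mathcal G_j(C/2)$ for a small constant $c_1$. Its derivative at $x$ is $c_1r^\tau\psi_j$.

If $a_*=1$, take $a$ slightly above one. By (6), $\chi$ vanishes on a Gaussian sample with probability tending to one. Comparing $0$ with $\chi\Delta$ proves both parts.

Otherwise take $a\in(a_*,1)$ close to $a_*$, or $a=0$ if $y>\Phi(0)$. Choose $s>0$ such that

$$\tau a+\max(a,y)>\Phi(a)+2s.\tag{13}$$

We shall hide $\chi\Delta$ by adding functions that do not depend on $z_j$.

**Step 1: clusters.** The following classification is in the style of the multiscale analysis of Fröhlich and Spencer (1983). Choose an integer $L$ so large that $\delta=(1-a)/(L-1)$ satisfies

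$$(\alpha+2)\delta<s,\qquad(\alpha+1)\delta\,\mu[0,\Phi(0)]\le(p-1)s.\tag{14}$$

For $0\le l\le L$ put $a_l=1-(l-1)\delta$ and $r_l=\rho^{a_l}$, so that $r_L=r$. For $l<L$ put $t_l=\rho^{\Phi(a_{l+1})+2s-2\delta}$. Give coordinates $k\ne j$ levels $l(k)$ and weights $\omega_k$ as follows:

- If $y_k<1$, then $l(k)=0$ and $\omega_k=\rho^sr_0^{\alpha-1}$.
- If $u(a_l)\le y_k<u(a_{l+1})$ with $1\le l<L$, then $l(k)=l$ and $\omega_k=\rho^{2s}r_l^{\alpha-1}$.

The remaining coordinates have no level. From now on, distances are in the maximum norm on $Z$.

For a finite set $\mathcal A$ of curves, let $S_0$ consist of those within $r$ of $\bar z$. Given $S_l$ with $l<L$, join points at distance at most $r_l$, and call the connected components *$l$-clusters*.

An $l$-cluster $\mathcal C$ is *bad* if there is $\lambda\in\mathbb R^{\mathcal C}$ with $\|\lambda\|_\infty=1$ that sums to zero on every $0$-cluster in $\mathcal C$ and satisfies

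$$\omega_k\Big|\sum_{i\in\mathcal C}\lambda_iZ_{ik}\Big|\le t_l\qquad\text{whenever }l(k)\le l.\tag{15}$$

Let $S_{l+1}$ be the union of the bad $l$-clusters. A cluster that is not bad is a *block* of level $l$.

Call $\mathcal A$ *regular* if:

1. all its projections lie in $\mathcal K(\log n)$;
2. every cluster has at most $M$ points;
3. for $0\le l\le L$, no point of $S_l$ is within $r_l$ of $\bar z$.

Condition 3 forces $S_L=\emptyset$, so the blocks partition $S_0$.

**Lemma 3.** *There is a constant $M$ such that a $P_0$-sample of size at most $n^{1+\delta}$ is regular with probability tending to one.*

*Proof.* Condition 1 follows from Gaussian tails, and we count only curves satisfying it. Put $c_2=\frac12\min\{(p-1)\delta,s-2\delta\}$, choose an integer $K_0>2/c_2$, and set $M=K_0^L$.

We define *witnesses*, which are rooted sets of at most $M$ indices. A $0$-witness is a single index. An $(l+1)$-witness is a disjoint union of a root $o$, an index $i$, and any number of $m$-witnesses of orders $m\le l$, subject to two requirements. Each of these $m$-witnesses is rooted within $Mr_m$ of $Z_o$. Also, for some coefficients $|\lambda_{i'}|\le1$ on the other members,

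$$\omega_k\Big|Z_{ik}-\sum_{i'\ne i}\lambda_{i'}Z_{i'k}\Big|\le t_l\qquad\text{whenever }l(k)\le l.\tag{16}$$

We claim that, uniformly in $z$ and for large $n$, the expected number of $l$-witnesses rooted within $2Mr_l$ of $z$ is at most $n^{-c_2}$. For $l=0$, (6) gives the bound $n^{1+\delta-(1+\delta)^p+o(1)}$, which suffices.

For the induction, condition on all members except $i$. Round the coefficients to a grid of mesh $\rho^{\Phi(0)+2s}/(M\log n)$. This at most doubles the bound in (16), and leaves $n^{o(1)}$ choices. So (16) has probability at most

$$n^{o(1)}\prod_{l(k)\le l}\frac{t_l}{\omega_k\theta_k^{1/2}}.$$

If $l(k)=m\ge1$, then $F(y_k)-y_k\ge(\alpha-1)(a_m-\delta)$. The exponent of $\rho$ in the $k$th factor is therefore at least

$$\Phi(a_{l+1})-F(y_k)+s\,1(y_k<1)-(\alpha+1)\delta,$$

and for $l(k)=0$ it equals this quantity. By (6), (7), (14) and $\mu[0,1]=p$, the probability is at most $n^{-(2-a_{l+1}^p+s)+o(1)}$.

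There are at most $n^{1+\delta}$ choices of $i$, and the root contributes a factor $n^{1+\delta-a_{l+1}^p+o(1)}$. Given the root, the smaller witnesses use disjoint indices, so by induction each contributes a factor at most one. The number of combinatorial types is bounded. The expectation is thus at most $n^{2\delta-s+o(1)}$, which proves the claim.

With probability tending to one, then, no $l$-witness is rooted within $2Mr_l$ of $\bar z$. Moreover, no sample point has $K_0$ disjoint $l$-witnesses, not containing it, rooted within $2Mr_l$ of it. Indeed, the expected number of such configurations is at most $n^{1+\delta-K_0c_2}$.

On this event we show inductively that every $l$-cluster has at most $K_0^{l+1}$ points, and is an $(l+1)$-witness if it is bad. An $l$-cluster is a union of single points when $l=0$, and of bad $(l-1)$-clusters otherwise. These pieces are $l$-witnesses. If there were more than $K_0$ of them, some connected union of $K_0+1$ would have diameter at most $2Mr_l$, which is excluded. This gives the size bound.

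Now let $\mathcal C$ be a bad $l$-cluster, and choose $i$ with $|\lambda_i|=1$. Since $\lambda$ sums to zero on its $0$-cluster, that cluster contains another index $o$. Let $\mathcal C_0\subset\dots\subset\mathcal C_l=\mathcal C$ be the clusters containing $o$. The set $\mathcal C_0\setminus\{o,i\}$ consists of $0$-witnesses within $Mr_0$ of $Z_o$. Each $\mathcal C_m\setminus\mathcal C_{m-1}$ is a union of $m$-witnesses rooted within $Mr_m$ of $Z_o$. Finally, (15) gives (16). This completes the induction, and conditions 2 and 3 follow. ∎

We also need a hereditary property. Let $\mathcal B\subset\mathcal A$, with $\mathcal A$ regular. Extending $\lambda$ by zero shows inductively that $S_l(\mathcal B)\subset S_l(\mathcal A)$. Hence $\mathcal B$ is regular, and each of its clusters lies in one block of $\mathcal A$. It follows that

$$\text{the blocks of }\mathcal B\text{ are those of the sets }\mathcal B\cap\mathcal C,\ \ \mathcal C\text{ a block of }\mathcal A,\tag{17}$$

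with the same levels.

**Step 2: a fixed family of functions.** We use diagonally shifted grids, as in Chan (1998). Put $T=Md+1$. For each $l<L$, take $T$ grids of closed cubes of side $r_l$ in $Z$-space, shifted along the diagonal by multiples of $r_l/T$.

For a cube $Q$, let $\chi_Q$ be a smooth product function supported in its interior. We require $0\le\chi_Q\le1$, with $\chi_Q=1$ at points of $Q$ at distance at least $r_l/(2T)$ from the boundary, and with $m$th derivative $O\{(dT/r_l)^m\}$. Given at most $M$ points, some grid has $\chi_Q=1$ at each of them, for the cube $Q$ containing it. This is because each coordinate of each point excludes at most one shift.

Retain the cubes that meet $Z\{\mathcal K(\log n)\}$ and do not contain $\bar z$. For a regular set, these include every level-$l$ cube containing a point of $S_l$. Let $\mathcal F$ consist of the following functions:

- At level $0$: $\rho^sr_0^\alpha\chi_Q$, and $\omega_k(z_k-c_{Qk})\chi_Q$ for $l(k)=0$, where $c_Q$ is the center of $Q$.
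- At level $l\ge1$: $\omega_kz_k\chi_Q$ for $l(k)=l$.

We have $\log|\mathcal F|=o(\log^2n)$, and at most $LTd$ members have a given point in their support. A member of level $l$ has $m$th derivative at most $\rho^{s-o(1)}r_l^{\alpha-m}$. For $l\ge1$ this uses $|z_k|\le r_l(1+\log n)$ on a retained cube.

On curves projecting into $\mathcal K(\log n)$, (13) and (14) give, for large $n$,

$$|\Delta|\le\rho^{\Phi(a_L)+2s},\qquad|f|\le\rho^{\Phi(a_l)+2s}\log n\ \ (f\text{ of level }l\ge1),\qquad|f|\le\rho^sr_0^\alpha\ \ (f\in\mathcal F).\tag{18}$$

For $h\in\{0,1\}$ put

$$g_{\zeta,h}=\chi\Big(h\Delta+\sum_{f\in\mathcal F}\zeta_ff\Big).$$

If $\|\zeta\|_\infty\le1+\log^2n$, then $\|\chi\sum\zeta_ff\|_\alpha\le\rho^{s-o(1)}$. This term does not depend on $z_j$, and it vanishes near $x$. Thus $g_{\zeta,h}\in\mathcal G_j(C)$, and its derivative at $x$ is exactly $hc_1r^\tau\psi_j$.

A block $\mathcal C$ of level $l$ *owns* the members of $\mathcal F$ of level at most $l$ whose cubes meet $\mathcal C$. No member of level $m$ has two owners, since two points of $S_m$ in its cube belong to the same $m$-cluster. Write $\zeta_{\mathcal C}$ for the owned coefficients, and $V_{\mathcal C}\zeta_{\mathcal C}$ for the values on $\mathcal C$ of the corresponding sum.

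**Lemma 4.** *For a block of level $l$ in a regular set and large $n$, $V_{\mathcal C}$ has a right inverse with $\|R_{\mathcal C}v\|_1\le C'\|v\|_\infty/t_l$.*

*Proof.* Put $\vartheta=t_l/\{2M(M+1)\}$. Suppose that $\|\lambda\|_\infty=1$ and $|\sum\lambda_if(Z_i)|\le\vartheta$ for every owned $f$. At each level up to $l$, choose a grid whose cutoffs equal one on $\mathcal C$.

In the chosen level-$0$ grid, the sum of $\lambda$ over each cube has absolute value at most $\vartheta/(\rho^sr_0^\alpha)$, which is $o(1)$ by (14). Alter one entry per cube to make these sums zero. The new vector $\lambda'$ has $\|\lambda'\|_\infty\ge1/2$ and sums to zero on each $0$-cluster. By (18), $|\sum\lambda'_if(Z_i)|\le(M+1)\vartheta$ for every owned $f$.

Sum over the at most $M$ occupied cubes of the chosen grid at level $l(k)$. The centers cancel at level $0$, and we obtain $\omega_k|\sum\lambda'_iZ_{ik}|\le t_l/2$. So $\mathcal C$ is bad, a contradiction.

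By separation, the image under $V_{\mathcal C}$ of the unit $\ell_1$ ball contains the $\ell_1$ ball of radius $\vartheta$. Define $R_{\mathcal C}$ on each unit vector as a preimage of least $\ell_1$ norm, breaking ties by the $\ell_2$ norm, and extend linearly. ∎

**Step 3: proof of (a).** For a block of level $l$, consider the values on $\mathcal C$ of

$$h\Delta+\sum_{f\text{ of level}>l}\zeta_ff.$$

Let $b_{\mathcal C}(\zeta)$ be this vector, with each entry truncated at $\pm\rho^\delta t_l$. Given a regular set $\mathcal A$ and a vector $\zeta'$, leave unowned coefficients unchanged. Then process the blocks in decreasing order of level, setting

$$\zeta_{\mathcal C}=\zeta'_{\mathcal C}-R_{\mathcal C}b_{\mathcal C}(\zeta).\tag{19}$$

The right side involves only coefficients already determined. Each shift has $\ell_1$ norm $O(\rho^\delta)$.

If $\|\zeta'\|_\infty\le\log^2n$, then (18) shows that no truncation occurs. In that case

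$$g_{\zeta,h}=\chi\,V_{\mathcal C}\zeta'_{\mathcal C}\ \text{ on each block},\qquad g_{\zeta,h}=0\ \text{ on }\mathcal A\setminus S_0.\tag{20}$$

These values do not depend on $h$. Taking $\mathcal A=\mathcal X$, $\zeta'=0$ and $h=1$ proves (a).

**Step 4: proof of (b).** The function just constructed depends on the sample, and we must remove that dependence. Blanc and Valiant (2024) give a general reduction of this kind, at a polynomial cost in sample size. Such a cost would change our exponent, so we argue directly.

Let $\zeta'$ have independent standard Laplace coordinates. Then $\|\zeta'\|_\infty\le\log^2n$ with probability tending to one. Since (19) is triangular, the density of $\zeta$ with respect to the Laplace product law is

$$\mathcal L^h_{\mathcal A}(\zeta)=\prod_{\mathcal C}\exp\{\|\zeta_{\mathcal C}\|_1-\|\zeta_{\mathcal C}+R_{\mathcal C}b_{\mathcal C}(\zeta)\|_1\}.\tag{21}$$

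Each factor is $1+O(\rho^\delta)$ uniformly in $\zeta$, and depends on $\mathcal A$ only through its own block.

Fix an integer $K_1>2/\delta$. Put $q'=q/(K_1+1)^2$, $\pi=n^{-\delta/2}$ and $\pi_t=(t+1)\pi$ for $0\le t\le K_1$. Take independent Poisson processes $\mathcal B_t$, each with intensity $(q'n/\pi)P_0$, and $\mathcal B_*$ with intensity $2nP_0$. Let $\mathcal B=\bigcup_{t=0}^{K_1}\mathcal B_t$ and $\mathcal A=\mathcal B\cup\mathcal B_*$.

Observe each point of $\mathcal B_*$ once, and each point of $\mathcal B_t$ an independent Poisson$(\pi_t)$ number of times. Given the $\mathcal B_t$, the observed curves form a Poisson process with intensity

$$2nP_0+\sum_t\pi_t\sum_{z\in\mathcal B_t}\delta_z.$$

Let $P$ be its normalization. With probability tending to one, four things hold:

- $P\in\mathcal P_q$, since the atomic mass is at most $\{1+o_p(1)\}qn$.
- There are at least $n$ observations.
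- $\mathcal A$ is regular, by Lemma 3.
- No multiplicity exceeds $K_1$, since the expected number of exceptions is $O(n\pi^{K_1})$.

Choose numbers $\varphi_0,\dots,\varphi_{K_1}$ satisfying

$$\sum_t(t+1)^me^{-\pi_t}(\varphi_t-1)=(2/q')\,1(m=1),\qquad0\le m\le K_1.$$

This is a Vandermonde system, and its solution is bounded in $n$. Give the mark $\varphi(z)=\varphi_t$ to points of $\mathcal B_t$, and the mark zero to points of $\mathcal B_*$. The equations say precisely that a point observed $m\le K_1$ times has conditional expected mark one.

For regular $\mathcal B$, define

$$\widetilde{\mathcal L}^h=\sum_{\mathcal B'\subset\mathcal B}\ \prod_{z\in\mathcal B'}\varphi(z)\prod_{z\in\mathcal B\setminus\mathcal B'}\{1-\varphi(z)\}\ \mathcal L^h_{\mathcal B'}.\tag{22}$$

Its integral is one. By (17) and (21), it factors over the blocks of $\mathcal B$. Each factor is a sum of at most $2^M$ terms, with bounded coefficients adding to one, so it equals $1+O(\rho^\delta)$. Thus (22) is a probability density for large $n$. Draw $\zeta$ from it, or from the Laplace law if $\mathcal B$ is not regular.

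The pair $(P,g_{\zeta,h})$ is now independent of $\mathcal B_*$ and of the multiplicities, given the $\mathcal B_t$. Attach independent errors, order the observations at random, and keep the first $n$. Up to an event of vanishing probability, this is an independent sample from (1) with parameter $(P,g_{\zeta,h})$.

Next condition on a regular $\mathcal A$ and on multiplicities at most $K_1$. Because the marks vanish on $\mathcal B_*$, we may replace $\mathcal B$ by $\mathcal A$ in (22). The marks are conditionally independent with mean one. Averaging over them leaves only the term $\mathcal L^h_{\mathcal A}$.

By (20), the laws of the data under $h=0$ and $h=1$ therefore differ by $o(1)$ in total variation. With probability tending to one, the parameter belongs to $\mathcal P_q\times\mathcal G_j(C)$ and has $\gamma_{xj}=hc_1r^\tau$. Any estimator thus errs by at least $c_1r^\tau/2$, with probability at least $1/2-o(1)$, under one of the two priors. This proves (b). ∎

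### 5.4. Proof of Theorem 3

Put $a'=(\tau+1)a$. For $a<a_*$ close to $a_*$, we have $a'>1$ and $c_3=2-a^p-(a')^p>0$. Since $\theta_j$ is simple, $\|\hat\psi_j-\psi_j\|=O_p(n^{-1/2})$ (Bosq, 2000). We work on the event that this norm is at most $n^{-1/3}$.

A pair with positive weight satisfies

$$\|X_i-X_{i'}-\hat\xi_{ii'}\psi_j\|\le2h_2^{1/2}\hat\xi_{ii'}\le4\rho^{a'}.$$

The Lipschitz condition and the mean value theorem give

$$|g(X_i)-g(X_{i'})-\hat\xi_{ii'}\gamma_{xj}|\le C'\hat\xi_{ii'}(h_1^\tau+h_2^{1/2}).$$

The conditional bias is therefore $O(\rho^{\tau a})$.

Apply Lemma 1 to the $a$-box centered at $\Pi x$, with $k=j$ and $e(t)=\max(a',t)$. It gives $n^{c_3-o(1)}$ pairs within $h_1/2$ of $x$, with $Q_{ii'}\le h_2/2$ and $\hat\xi_{ii'}\ge n^{-o(1)}$. So the denominator is at least $n^{c_3-o(1)}$.

For $\|X_i-x\|\le h_1$, let $N_i$ count the other curves within $4\rho^{a'}$ of $X_i$ in the coordinates different from $j$. Put $N_i=0$ otherwise. By (6) and $a'>1$,

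$$E\sum_iN_i^2\le n^{1-a^p+o(1)}\{n^{1-(a')^p}+n^{2-2(a')^p}\}=n^{c_3+o(1)}.$$

The numerator has conditional variance at most $C'\sum N_i^2$. The estimator therefore has conditional variance $O_p(n^{-c_3/2})$, which is negligible. ∎

### 5.5. Proof of Corollary 1 and of the remarks in Section 3.1

*The corollary.* Put $y=\kappa_\nu/\nu$. The definition of $\kappa_\nu$ is equivalent to $F(y)-y=\nu y$. The function $F(t)-t$ is nonincreasing, and (11) is uniform in $k$. So the bound of Theorem 1, with exponent $\kappa_\nu$, holds simultaneously for all $k\le r(n)$. Moreover, $r(n)=\rho^{-o(1)}$, and the omitted squared norm is at most $C^2\theta_{r(n)+1}^\nu=\rho^{2\kappa_\nu+o(1)}$.

For the lower bounds, use Section 5.3 with $j=r(n)$ and $\tau=\alpha-1$. The derivatives at $x$ of the functions constructed there are $0$ and $c_1\rho^{\tau a}\psi_j$. Since $\tau a>\kappa_\nu=\nu y$, these functions satisfy (5). ∎

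*The rate for $g(x)$.* The initial step of Section 5.2 gives $|g(x)|\le C'\rho^{\alpha(1-\delta)}$ under (8), and the same Hahn–Banach argument gives an estimator. For the lower bound use $cr^\alpha\chi$ with $r=\rho^{1+\delta}$. It belongs to $\mathcal G_j(C)$, and it vanishes on a Gaussian sample with probability tending to one.

*An exactly known design.* Fix $a<1$. Let $U\in H_d$ have independent coordinates $W_kU_k$, where the $U_k$ share a smooth density supported in $[-1,1]$. For $1\le m\le\lceil\tau\rceil$, let $f_m$ be the density of $\Pi x+mU$, and let $f_0$ be that of $\Pi X$. Integration by parts gives

$$-E\{Y\,\partial_jf_m(\Pi X)/f_0(\Pi X)\}=E\,\partial_jg(\Pi x+mU+X-\Pi X).$$

By (6), the sample mean of the variable on the left has variance at most $n^{a^p-1+o(1)}$. Combine these means with fixed weights $c_m$ satisfying $\sum c_mm^i=1(i=0)$ for $0\le i<\lceil\tau\rceil$. Taylor's formula bounds the bias by $O\{(d^{1/2}\rho^a)^\tau\}$. Taking $a$ close to one gives the rate $\rho^{\tau-\eta}$.
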